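# Divide and Regularize: The Local Fit in Local Model Space Projection Is NP-Hard to Approximate within exp(Ω(h⁻²)) at Small Bandwidth h

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local model space projection (LMSP) [Shang et al., 2025] replaces the SVD in orthogonal-projection continual learning by local fits. Each fit is a rank-$r$ factorization of an $M\times N$ matrix with a ridge penalty, weighted by a row kernel times a column kernel. We determine how well one such fit can be approximated in polynomial time, up to a constant in the exponent, when the ridge is positive and $r$ is part of the input. For the Gaussian kernel on angular distances and every sufficiently small fixed bandwidth $h$, approximation within $\exp(c/h^2)$ is NP-hard, where $c>0$ is a small absolute constant. This holds for fully observed nonnegative matrices and for almost every anchor of the hard instances. Conversely, a randomized algorithm attains ratio $\exp(O(1/h^2))$ in $O(MNr)$ operations. For general product kernels, let $\kappa$ be the smaller of the two kernels' max-to-min ratios. For large $\kappa$, the best polynomial-time ratio is $\kappa^{\Theta(1)}$ unless P = NP.

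## 1 INTRODUCTION

A continual learner must acquire new tasks without damaging old ones. Orthogonal-projection methods do this by storing, for each layer, a basis for the representations of old tasks and keeping later updates orthogonal to it [Saha et al., 2021, Lin et al., 2022]. The basis normally comes from an SVD, whose cost is cubic. Shang et al. [2025] propose to obtain bases from several local low-rank models instead. They sample anchor entries, weight the representation matrix by a product kernel around each anchor, and fit a ridge-regularized factorization by alternating minimization. Their quadratic complexity bound charges $O(MNr)$ for each fit.

There are good reasons to expect this fit to be easy. The matrix is fully observed and the weight matrix has rank one. Without the ridge, the weights can be absorbed into the factors, and an SVD solves the problem. With a flat kernel, a soft-thresholded SVD solves it. Without the rank bound, it is convex. One might therefore hope to add a near-optimality guarantee to the running-time bound of LMSP.

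In this paper, we show that no polynomial-time solver has a guarantee that is uniform in the bandwidth, unless P = NP. Our results assume a positive ridge and treat $r$ as part of the input.

- **Product kernels.** For every sufficiently large fixed $\kappa$, the fit is NP-hard to approximate within $\kappa^{\Omega(1)}$ when each kernel varies by a factor of at most $\kappa$. With unrestricted kernels, even a factor $2^n$ is NP-hard on $n\times n$ matrices.
- **The kernel of LMSP.** For every sufficiently small fixed $h$, the factor $\exp(\Omega(h^{-2}))$ is NP-hard when the kernel is Gaussian and is computed from the angles between the rows and between the columns of the data. Sampling the anchor uniformly does not avoid the hard cases.
- **Matching algorithms.** Both bounds are tight up to the constant in the exponent. A kernel on only one side admits ratio $4/3$ at every bandwidth, so the unbounded hardness comes from localizing in both neurons and samples.

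## 2 RELATED WORK

**1) Local Low-Rank Approximation.** The anchors, the product kernel and the local objective come from Lee et al. [2013], who analyze the statistical error of local fits. Shang et al. [2025] bring the model to continual learning and analyze the updates once the bases are available. We study the cost of obtaining those bases.

**2) Weighted Low-Rank Approximation.** Three lines of work bear on our problem.

- *General weights:* Gillis and Glineur [2011] prove NP-hardness, and recall that rank-one weights reduce to an SVD when there is no regularizer. Peeters [1996] and Hardt et al. [2014] derive hardness of matrix completion from graph coloring.
- *Weights of low rank:* Razenshteyn et al. [2016] give approximation schemes and a conditional lower bound that is exponential in the number of distinct weight rows and columns. Woodruff and Yasuda [2024] give fast algorithms whose output need not have low rank. The closest work is Ban et al. [2019], who treat the same ridge-regularized objective as we do. Their $(1+\varepsilon)$-approximations take time exponential in the weight rank, in $1/\varepsilon$, and in a statistical dimension that is at most $r$. We know of no published lower bound for weights of rank one.
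- *Flat weights:* The regularized problem has a closed-form solution [Hastie et al., 2015] and no spurious local minima; see Chen et al. [2025] and the references there.

**3) Tools.** We use gap 3-coloring [Petrank, 1994] and the standard linearization of matrix equations by Schur complements. We also use the idea, from the theory of quantum expanders [Harrow, 2008], that group expansion carries over to conjugation of matrices. Bei et al. [2019] study other linear-algebraic forms of coloring. The new ingredient is the combination of kernel and ridge described in Section 3.2.

## 3 LIMITS OF LOCAL MODEL SPACE CONSTRUCTION

We define the local problem in Section 3.1, explain the construction in Section 3.2, and state the results in Section 3.3.

### 3.1 THE LOCAL PROBLEM

Let $R\in\mathbb R^{M\times N}$ be a representation matrix. Let $a\in\mathbb R^M_{>0}$ and $b\in\mathbb R^N_{>0}$ be the row and column kernel values at one anchor. Equation (3) of Shang et al. [2025] is

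$$
\mathrm{OPT}=\min_{A\in\mathbb R^{M\times r},\,B\in\mathbb R^{N\times r}}\ \sum_{i,j}a_ib_j\,(AB^\top-R)_{ij}^2+\lambda_A\|A\|_F^2+\lambda_B\|B\|_F^2. \tag{1}
$$

Throughout, $\lambda_A,\lambda_B>0$ are fixed and $r\le\min(M,N)$ is part of the input. Put $\lambda=2\sqrt{\lambda_A\lambda_B}$. The smallest ridge penalty among factorizations of $X$ is $\lambda\|X\|_*$, where $\|\cdot\|_*$ is the nuclear norm, and an SVD of $X$ attains it. Hence OPT is the minimum of

$$
F(X)=\sum_{i,j}a_ib_j(X-R)_{ij}^2+\lambda\|X\|_*\qquad\text{over }\operatorname{rank}X\le r. \tag{2}
$$

A $\rho$-approximation is a feasible point of value at most $\rho\cdot\mathrm{OPT}$.

**Definition 3.1** (Kernel Contrast). The row and column contrasts are $\kappa_{\rm row}=\max a/\min a$ and $\kappa_{\rm col}=\max b/\min b$. The smaller of the two is $\kappa_{\min}$.

**Definition 3.2** (Gaussian Local Problem). Let $R$ have no zero row or column, and let $(i_0,j_0)$ be an anchor. With $k_h(\theta)=e^{-\theta^2/(2h^2)}$, the Gaussian local problem is (1) with

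$$
a_i=k_h\big(\angle(R_{i\cdot},R_{i_0\cdot})\big),\qquad b_j=k_h\big(\angle(R_{\cdot j},R_{\cdot j_0})\big).
$$

This is the kernel adopted by Shang et al., with the distance spelled out in their Appendix D. Both contrasts are at most $\exp(\pi^2/(2h^2))$.

### 3.2 THE BASIC IDEA

Rank minimization is hard for matrices of the form $M_0+\sum_{l=1}^qU_lE_lV_l^\top$ with several independent unknowns $E_l$. To embed this problem in (2), we need an unknown block matrix $E=(E_{lk})$ in which only the diagonal blocks matter. Product weights cannot penalize both off-diagonal triangles more heavily than the diagonal.

We therefore handle the two triangles by different means. Give block $(l,k)$ the product weight $\tau^{4l}\cdot\tau^{-4k}$, with $\tau$ large, and let its target be zero. In a solution of moderate cost:

- the kernel forces $E_{lk}$ to have size about $\tau^{-2(l-k)}$ or less when $l>k$;
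- the ridge keeps $E_{lk}$ bounded when $l<k$.

Now multiply block $(l,k)$ by $\tau^{l-k}$. Both triangles become negligible, and the diagonal is unchanged. A Schur complement makes the rank constraint act on this rescaled matrix.

A constant number $q$ of unknowns keeps the contrast polynomial in the approximation gap. An expander keeps the contrast independent of the size of the instance.

### 3.3 THEORETICAL PERFORMANCE LIMITS

**Theorem 3.3.** *There is an absolute constant $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$, it is NP-hard to approximate (1) within $\kappa^{1/7000}$ on instances with $\kappa_{\rm row},\kappa_{\rm col}\le\kappa$. With unrestricted contrasts, it is NP-hard to approximate (1) within $2^n$ on $n\times n$ instances.*

Theorem 3.3 shows that the ridge turns a problem solved exactly by an SVD into one with no constant-factor approximation, unless P = NP. It also shows that the running times of Ban et al. [2019] cannot be made polynomial, even at weight rank one. The proof is in Appendix A.

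The next theorem removes the freedom to choose the weights.

**Theorem 3.4.** *There is an absolute constant $h_0>0$ with the following property. For every fixed $h\in(0,h_0]$ and $\alpha\in(0,1]$, it is NP-hard to approximate the Gaussian local problem within $\exp(h^{-2}/8000)$. This holds for entrywise nonnegative $N\times N$ matrices with $r\le N^\alpha$. On the hard instances, the same gap holds for all but a $2/\sqrt N$ fraction of the anchors.*

Consequently, a polynomial-time algorithm that achieves this ratio with probability $2/3$ at a uniformly random anchor would put NP in BPP. The proof is in Appendix B.

**Theorem 3.5.** *For arbitrary positive product weights, the following hold.*

1. *A randomized algorithm finds, with probability at least $2/3$, a $2(\kappa_{\rm row}\kappa_{\rm col})^{1/3}$-approximation in $O(MNr)$ arithmetic operations, counting thin SVDs at their usual cost.*
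2. *A deterministic polynomial-time algorithm finds a $\frac43\kappa_{\min}^{1/3}$-approximation.*
3. *For every integer $p\ge1$, a polynomial-time algorithm finds $X$ of rank at most $pr$ with $F(X)\le\frac43\,p\,\kappa_{\min}^{1/(3p)}\,\mathrm{OPT}$.*

The proof is in Appendix C. Together, the theorems show that, unless P = NP, the best polynomial-time ratio at rank $r$ is

$$
\kappa_{\min}^{\Theta(1)}\ \text{ for large }\kappa_{\min},\qquad\text{and}\qquad \exp\big(\Theta(h^{-2})\big)\ \text{ for the Gaussian problem with }h\le h_0 .
$$

## 4 IMPLICATIONS FOR LMSP

**1) The Quadratic Budget.** Theorem 3.5(1) reaches ratio $\exp(O(h^{-2}))$ within the $O(MNr)$ budget of Shang et al. Unless NP ⊆ BPP, any further polynomial amount of computation can improve only the constant in the exponent as $h\to0$.

**2) Computing Only the Basis.** LMSP keeps only a basis $S$ for the column space of the fit. Given $S$, minimizing $F(SY)$ over $Y$ is a convex problem, solvable in polynomial time to any fixed relative accuracy. Finding a basis that supports a good fit is therefore as hard as finding the fit.

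**3) Changes That Avoid the Lower Bound.** There are three simple options.

- Localizing only over samples makes $\kappa_{\min}=1$ and gives ratio $4/3$.
- For $h\le1$, allowing rank $\lceil h^{-2}\rceil r$ gives ratio $O(h^{-2})$, by Theorem 3.5(3).
- Penalizing $\operatorname{diag}(a)^{1/2}A$ and $\operatorname{diag}(b)^{1/2}B$, in place of $A$ and $B$, gives a different objective that one soft-thresholded SVD minimizes.

**4) Scope.** These are worst-case results about the fitting objective, and the rank in the hard instances grows with the input. The constants are not optimized, and $h_0$ is very small. We make no claim about the forgetting of a trained network or about the experiments of Shang et al., which use $r\le25$.

## 5 CONCLUSION

A row kernel, a column kernel and a ridge together make low-rank fitting NP-hard to approximate within a power of the kernel contrast, once that contrast is large. For the Gaussian kernel of LMSP at small bandwidth, the best polynomial-time ratio is $\exp(\Theta(h^{-2}))$ unless P = NP. The exact power of $\kappa_{\min}$, which lies between $1/7000$ and $1/3$, remains open. So does the least increase in rank that permits a constant ratio.

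## References

F. Ban, D. Woodruff, and Q. Zhang. Regularized weighted low rank approximation. *NeurIPS*, 2019.

X. Bei, S. Chen, J. Guan, Y. Qiao, and X. Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. arXiv:1904.03950, 2019.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.

P. Chen, R. Jiang, and P. Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344, 2025.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

A. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.*, 2008.

T. Hastie, R. Mazumder, J. Lee, and R. Zadeh. Matrix completion and low-rank SVD via fast alternating least squares. *JMLR*, 2015.

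J. Lee, S. Kim, G. Lebanon, and Y. Singer. Local low-rank matrix approximation. *ICML*, 2013.

S. Lin, L. Yang, D. Fan, and J. Zhang. Beyond not-forgetting: Continual learning with backward knowledge transfer. *NeurIPS*, 2022.

A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 1996.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 1994.

I. Razenshteyn, Z. Song, and D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

G. Saha, I. Garg, and K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.

T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

J. Shang, S. Shao, T. Tong, F. Yang, Y. Chen, Y. Jiao, J. Liu, and Y. Gao. Divide and orthogonalize: Efficient continual learning with local model space projection. *UAI*, 2025.

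D. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. *ICML*, 2024.

# Appendix

## A PROOF OF THEOREM 3.3

We write $\|\cdot\|$ for the spectral norm. Constants in $O(\cdot)$ are absolute, and $t$ is an integer larger than a suitable absolute constant.

Let $\operatorname{rk}_\theta(Y)$ be the number of singular values of $Y$ that exceed $\theta$. Equivalently, it is the least rank of a matrix within spectral distance $\theta$ of $Y$. It does not increase when we pass to a submatrix, and

$$
\max\{\operatorname{rk}_{\theta+\theta'}(Y+Y'),\ \operatorname{rk}_{\theta\theta'}(YY')\}\le\operatorname{rk}_\theta(Y)+\operatorname{rk}_{\theta'}(Y'), \tag{3}
$$

$$
\operatorname{rk}_\theta(Y)\le\min\{\|Y\|_*/\theta,\ \|Y\|_F^2/\theta^2\}. \tag{4}
$$

We use two published results.

**Fact A.1** [Petrank, 1994]. There are constants $\Delta$ and $\gamma>0$ such that the following is NP-hard. Given a graph with $\nu$ vertices and maximum degree at most $\Delta$, distinguish whether it is 3-colorable or *far*. Far means that every 3-coloring has at least $\gamma\nu$ monochromatic edges.

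**Fact A.2** (a consequence of Selberg's theorem; see Lubotzky [1994, Section 4.4]). The Cayley graphs of $SL_2(\mathbb F_p)$ generated by $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and their inverses have spectral gap bounded below, uniformly over primes $p$.

### A.1 Three commutators force a matrix to be nearly diagonal

For integers $\ell$ and $d$, put $s=\ell d$ and $\mathcal D=\{\operatorname{diag}(z)\otimes I_d: z\in\mathbb R^\ell\}$. Let $\bar Y$ denote the Frobenius-orthogonal projection of $Y\in\mathbb R^{s\times s}$ onto $\mathcal D$.

**Lemma A.3.** *There is an absolute constant $\delta>0$ with the following property. Given $\ell$, one can construct in time polynomial in $\ell$ an integer $d=O(\ell)$ and signed permutation matrices $\Pi_1,\Pi_2,\Pi_3$ that commute with $\mathcal D$, such that for all $Y$ and all integers $k\ge1$,*

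$$
\|Y-\bar Y\|_*\le k\max_i\|Y\Pi_i-\Pi_iY\|_*+e^{-\delta k}\sqrt s\,\|Y\|_F .
$$

*Proof.* Let $H$ be the least power of two exceeding $\max(\ell,7)$. Choose a prime $p$ with $H<p<2H$, and put $d=p+1$. Identify $[d]$ with the projective line over $\mathbb F_p$. Let $\Pi_1$ and $\Pi_2$ be $I_\ell$ tensored with the permutation matrices of the two generators in Fact A.2.

Take $\ell$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $H$. Pad them with ones to obtain $\chi_1,\dots,\chi_\ell\in\{\pm1\}^d$. Each has at least $d/4$ entries of each sign, and any two differ in at least $d/4$ places. Let $\Pi_3$ be diagonal, with entry $\chi_u(x)$ at index $(u,x)$. All three matrices commute with $\mathcal D$.

Put $\xi=\max_i\|Y\Pi_i-\Pi_iY\|_F$, and let $Y^0$ be the average of the conjugates of $Y$ under $SL_2(\mathbb F_p)$. Apply the spectral gap to each coordinate of the function $g\mapsto gYg^{-1}$. This gives $\|Y-Y^0\|_F=O(\xi)$.

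The action on the projective line is 2-transitive. So in each $d\times d$ block $(u,v)$, the matrix $Y^0$ is constant on two classes of entries: the diagonal ones and the off-diagonal ones. Taking the commutator with $\Pi_3$ multiplies entry $((u,x),(v,y))$ by $\chi_v(y)-\chi_u(x)$. This factor is $\pm2$ on at least a quarter of the diagonal class when $u\ne v$. It is $\pm2$ on at least a fraction $(d/4-1)/(d-1)\ge1/8$ of every off-diagonal class. Since $Y^0-\bar Y$ is $Y^0$ with its main diagonal removed,

$$
\|Y^0-\bar Y\|_F^2\le2\|Y^0\Pi_3-\Pi_3Y^0\|_F^2\le 2(\xi+2\|Y-Y^0\|_F)^2 .
$$

Hence $\|Y-\bar Y\|_F=O(\xi)$.

Now define

$$
\Phi(Y)=\tfrac12Y+\tfrac1{12}\sum_{i=1}^3(\Pi_iY\Pi_i^\top+\Pi_i^\top Y\Pi_i).
$$

This operator is self-adjoint and positive semidefinite, and it fixes $\mathcal D$. It satisfies $\langle Y,Y-\Phi Y\rangle=\frac1{12}\sum_i\|Y\Pi_i-\Pi_iY\|_F^2$. By the bound just proved, its norm on $\mathcal D^\perp$ is at most $e^{-\delta}$ for an absolute $\delta>0$. Therefore $\|\Phi^kY-\bar Y\|_*\le e^{-\delta k}\sqrt s\|Y\|_F$.

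Finally, $\Phi$ does not increase the nuclear norm. Telescoping gives

$$
\|Y-\Phi^kY\|_*\le k\|Y-\Phi Y\|_*\le k\max_i\|Y\Pi_i-\Pi_iY\|_* .\qquad\square
$$

### A.2 Coloring as a rank problem with 32 matrix unknowns

Fix a graph as in Fact A.1, with adjacency matrix $G_0$. Apply Lemma A.3 with $\ell=3\nu$, indexing $[\ell]$ by pairs (vertex, color). Put

$$
G=G_0\otimes I_3\otimes I_d,\qquad J=I_\nu\otimes\mathbf 1_3\mathbf 1_3^\top\otimes I_d,\qquad \Pi_4=I_s,\qquad\Pi_5=0 .
$$

For unknown $P,Q\in\mathbb R^{s\times s}$, define

$$
L_i=\begin{pmatrix}P&-\Pi_i\end{pmatrix},\quad W_i=\begin{pmatrix}\Pi_i+GQ\\Q\end{pmatrix}\quad(i\le5),\qquad L_6=\begin{pmatrix}JP&-J\end{pmatrix},\quad W_6=\begin{pmatrix}J\\I\end{pmatrix}.
$$

Then

$$
L_iW_i=P\Pi_i-\Pi_iQ+PGQ\quad(i\le5),\qquad L_6W_6=JPJ-J. \tag{5}
$$

Stack the $L_i$ vertically into $L$ and the $W_i$ horizontally into $W$. Let $C$ be a $6\times6$ block matrix whose diagonal blocks are zero and whose other 30 blocks are unknown $s\times s$ matrices. Together with $E_1=P$ and $E_2=Q$, there are $q=32$ unknowns $E_1,\dots,E_q$. Set

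$$
\mathcal M(E_1,\dots,E_q)=\begin{pmatrix}I_{2s}&W\\L&C\end{pmatrix}=M_0+\sum_{l=1}^qU_lE_lV_l^\top\ \in\mathbb R^{8s\times8s}.
$$

Each unknown does occur in a single term. With semicolons denoting vertical stacking,

$$
U_1=(0;0;I;I;I;I;I;J),\qquad V_1^\top=(I,0,0,0,0,0,0,0),
$$

$$
U_2=(G;I;0;0;0;0;0;0),\qquad V_2^\top=(0,0,I,I,I,I,I,0).
$$

For $l\ge3$, the matrices $U_l$ and $V_l$ each consist of one identity block and seven zero blocks. All of $M_0,U_l,V_l$ have entries in $\{0,\pm1\}$ and norm $O(1)$.

**Lemma A.4.**

*(a) If the graph is 3-colorable, some $E_l$ of norm $O(1)$ give $\operatorname{rank}\mathcal M=2s$.*

*(b) If the graph is far, and $\|E_l\|_F^2\le ts$ and $\|E_l\|\le t^4$ for all $l$, then $\operatorname{rk}_{t^{-11}}(\mathcal M)>2s+1026\,t^{-7}s$.*

*Proof.* (a) Let $z$ be the indicator vector of a proper coloring, and put $P=Q=\operatorname{diag}(z)\otimes I_d$. All six products in (5) vanish. We may therefore take $C=LW$, which gives rank $2s$.

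(b) Suppose the conclusion fails. Block elimination, using a left and a right multiplier of norm $O(t^4)$, turns $\mathcal M$ into $\operatorname{diag}(I_{2s},C-LW)$. By (3), there is a threshold $\theta=O(t^{-3})<1$ with $\operatorname{rk}_\theta(C-LW)=O(t^{-7}s)$. The diagonal blocks of $C$ vanish, so

$$
\operatorname{rk}_\theta(L_iW_i)=O(t^{-7}s),\qquad i=1,\dots,6. \tag{6}
$$

*The linear equations.* Let $Y$ be either $JPJ-J$ or one of the matrices $P\Pi_i-\Pi_iQ=L_iW_i-L_5W_5$ with $i\le4$. Then $\|Y\|_F=O(\sqrt{ts})$, and (3) and (6) give $\operatorname{rk}_{2\theta}(Y)=O(t^{-7}s)$. By Cauchy–Schwarz on the large singular values,

$$
\|Y\|_*\le\sqrt{\operatorname{rk}_{2\theta}(Y)}\,\|Y\|_F+2\theta s=O(t^{-3}s).
$$

The case $i=4$ bounds $\|P-Q\|_*$. Hence $\|P\Pi_i-\Pi_iP\|_*=O(t^{-3}s)$ for $i\le3$. Lemma A.3 with $k=\lceil4\delta^{-1}\ln t\rceil$ now yields

$$
\|P-\bar P\|_*+\|Q-\bar P\|_*+\|J\bar PJ-J\|_*=O(s\,t^{-3}\log t). \tag{7}
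$$

*The quadratic equation.* Write

$$
\bar PG\bar P=PGQ-(P-\bar P)GQ-\bar PG(Q-\bar P).
$$

The first term is $L_5W_5$, which (6) controls. By (4) and (7), the matrices $P-\bar P$ and $Q-\bar P$ have $O(s\log t/t)$ singular values above $t^{-2}$. By (4) and $\|\bar P\|_F\le\|P\|_F$, the matrices $GQ$ and $\bar PG$ have $O(s/t)$ singular values above $t$. So (3) gives

$$
\operatorname{rk}_{\theta+2/t}(\bar PG\bar P)=O(s\log t/t). \tag{8}
$$

*Rounding to a coloring.* Write $\bar P=\operatorname{diag}(z)\otimes I_d$. Then

$$
\|J\bar PJ-J\|_*=3d\sum_v\Big|\sum_cz_{v,c}-1\Big| .
$$

Since $s=3\nu d$, (7) shows that all but $O(\nu t^{-3}\log t)$ vertices $v$ have a color $c$ with $z_{v,c}\ge1/4$. Call these vertices good and give each such a color. Color the other vertices arbitrarily.

Let $m$ be the number of monochromatic edges between good vertices. The matrix $Z=\operatorname{diag}(z)(G_0\otimes I_3)\operatorname{diag}(z)$ has at least $m$ entries that are at least $1/16$. It has at most $\Delta$ nonzero entries in each row and column.

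Select large entries greedily. After selecting $(x,y)$, discard every entry $(x',y')$ with $Z_{x'y}\ne0$ or $Z_{xy'}\ne0$. Each step discards at most $2\Delta^2$ nonzero entries. The selected entries form a diagonal submatrix, up to permutation, of order at least $m/(2\Delta^2)$.

Hence $\bar PG\bar P=Z\otimes I_d$ has at least $dm/(2\Delta^2)$ singular values that are at least $1/16$. Since $\theta+2/t<1/16$, (8) gives $m=O(\nu\log t/t)$. Including the edges at the remaining vertices, the coloring has $O(\nu\log t/t)$ monochromatic edges. For large $t$ this is less than $\gamma\nu$, a contradiction. $\square$

### A.3 The product kernel

Put $\tau=t^{20}$. Let $\tilde U$ and $\tilde V$ be the $8s\times qs$ matrices whose $l$-th block columns are $\tau^{l-q}U_l$ and $\tau^{-l}V_l$. For a $q\times q$ block matrix $E=(E_{lk})$ with $s\times s$ blocks, define

$$
\mathcal H(E)=\begin{pmatrix}E&I_{qs}&0\\I_{qs}&0&\tilde V^\top\\0&\tilde U&\tau^{-q}M_0\end{pmatrix}.
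$$

This matrix has order $n=72s$, and all its displayed blocks other than $E$ have norm $O(1)$. The leading block $\left(\begin{smallmatrix}E&I\\I&0\end{smallmatrix}\right)$ has inverse $\left(\begin{smallmatrix}0&I\\I&-E\end{smallmatrix}\right)$. Block elimination therefore gives invertible $T_1,T_2$ of norm $O(1+\|E\|)$ with

$$
T_1\mathcal H(E)T_2=\operatorname{diag}\big(I_{64s},\ \tau^{-q}\mathcal S(E)\big),\qquad \mathcal S(E)=M_0+\sum_{l,k}\tau^{l-k}U_lE_{lk}V_k^\top. \tag{9}
$$

Our instance of (2) has $R=\mathcal H(0)$, $r=66s$ and $\lambda=1$. Its weights are as follows:

- the rows through block row $l$ of $E$ have weight $\tau^{4l}$;
- the columns through block column $k$ of $E$ have weight $\tau^{-4k}$;
- every other row and column has weight $\tau^{6q+4}$.

Thus block $(l,k)$ of $E$ has weight $\tau^{4(l-k)}$, and every entry outside $E$ has weight at least $\tau^{2q+4}$. Both contrasts are at most $\tau^{10q+4}=t^{6480}$.

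**Lemma A.5.**

*(a) If the graph is 3-colorable, some $X$ of rank $r$ has $F(X)=O(s)$.*

*(b) If the graph is far, every $X$ of rank at most $r+t^{-7}s$ has $F(X)>ts$.*

*Proof.* (a) Take $X=\mathcal H(\operatorname{diag}(E_1,\dots,E_q))$ with the matrices of Lemma A.4(a). By (9), its rank is $64s+2s$. Its weighted error is $\sum_l\|E_l\|_F^2=O(s)$. Also $\|X\|=O(1)$, so $\|X\|_*=O(s)$.

(b) Suppose that $\operatorname{rank}X\le r+t^{-7}s$ and $F(X)\le ts$. Write $X=\mathcal H(E)+\Xi$, where $E$ is the leading $qs\times qs$ block of $X$. In the following table, the first two bounds come from the weighted error and the third from the nuclear norm.

| Matrix | Bound | Threshold |
|---|---|---|
| $\Xi$ | $\lVert\Xi\rVert_F^2\le ts\,\tau^{-2q-4}$ | $t^4\tau^{-q-2}$ |
| $E_{lk}$, $l\ge k$ | $\lVert E_{lk}\rVert_F^2\le ts\,\tau^{-4(l-k)}$ | $t^4\tau^{-2(l-k)}$ |
| $E_{lk}$, $l<k$ | $\lVert E_{lk}\rVert_*\le\lVert X\rVert_*\le ts$ | $t^8$ |

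By (4), each of these $q^2+1=1025$ matrices has at most $t^{-7}s$ singular values above its threshold. Set those singular values to zero, and call the results $\Xi'$ and $E'$. Then $\|E'\|=O(t^8)$ and

$$
\operatorname{rank}(\mathcal H(E')+\Xi')\le66s+1026\,t^{-7}s .
$$

Apply (9) to $E'$. The transformed error satisfies

$$
\|T_1\Xi'T_2\|=O(t^{20}\tau^{-q-2})=O(t^{-20})\,\tau^{-q}<1 .
$$

The identity block accounts for $64s$ singular values above this level. Hence, for some $\theta=O(t^{-20})$,

$$
\operatorname{rk}_\theta(\mathcal S(E'))\le2s+1026\,t^{-7}s .
$$

In $\mathcal S(E')$, each term with $l>k$ has norm $O(t^4\tau^{-(l-k)})$. Each term with $l<k$ has norm $O(t^8\tau^{-1})$. Therefore

$$
\|\mathcal S(E')-\mathcal M(E'_{11},\dots,E'_{qq})\|=O(t^{-12}).
$$

For large $t$, (3) gives $\operatorname{rk}_{t^{-11}}(\mathcal M(E'_{11},\dots,E'_{qq}))\le2s+1026\,t^{-7}s$. But $\|E'_{ll}\|_F^2\le ts$ and $\|E'_{ll}\|\le t^4$. This contradicts Lemma A.4(b). $\square$

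*Proof of Theorem 3.3.* The instance is rational and can be built in time polynomial in $\nu$ and $\log t$. By Fact A.1 and Lemma A.5, a gap of $\Omega(t)$ in its optimum is NP-hard to detect.

For general $\lambda$, replace $R$ by $\beta R$ with a rational $\beta\in[\lambda,2\lambda]$. The new objective at $\beta X$ is within a factor 2 of $\lambda\beta$ times the old objective at $X$. So the gap remains $\Omega(t)$.

Taking $t=\lfloor\kappa^{1/6480}\rfloor$ proves the first claim for large $\kappa$. The order $n$ does not depend on $t$, so taking $t=4^n$ proves the second. $\square$

## B PROOF OF THEOREM 3.4

*Proof.* Let

$$
\kappa_h=k_h(\pi/4)/k_h(\pi/2)=\exp\big(3\pi^2/(32h^2)\big),\qquad t=\lfloor\kappa_h^{1/6480}\rfloor .
$$

Take the instance $(R,a,b,r)$ of Appendix A.3, with objective $F$ and order $n=72s$. By using disjoint copies of the graph, we may assume $s\ge4t^7$.

Both contrasts are at most $\kappa_h$. So there are $\mu,\mu'>0$ and angles $\theta_i,\theta'_j\in[\pi/4,\pi/2]$ with $k_h(\theta_i)=\mu a_i$ and $k_h(\theta'_j)=\mu'b_j$.

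*Realizing the weights as kernel values.* The entries of $R$ lie in $[-1,1]$, so those of $R^+=R+2\cdot\mathbf 1\mathbf 1^\top$ lie in $[1,3]$. Form

$$
R^\sharp=\begin{pmatrix}T&y^\top\\x&R^+\end{pmatrix},\qquad T=\lceil30n/h^2\rceil .
$$

Here $x_i\in[0,\|R^+_{i\cdot}\|]$ is a rational approximation of $\|R^+_{i\cdot}\|\cot\theta_i$. We choose it so that the angle between $(x_i,R^+_{i\cdot})$ and the first coordinate axis is within $h^2/10$ of $\theta_i$. Define $y$ in the same way from the columns.

Since $\|x\|,\|y\|\le3n$, the first row and the first column of $R^\sharp$ each make an angle of at most $h^2/10$ with that axis. With the corner as anchor, all row and column angles are therefore within $h^2/5$ of their targets. On $[0,\pi]$ we have $|(\ln k_h)'|\le\pi/h^2$. So each kernel value is within a factor $e^{\pi/5}<2$ of its target.

*Making almost every anchor equivalent to the corner.* Put $K=n^{\lceil1/\alpha\rceil}$. Replace the first row by $K^2$ copies of itself, each divided by $K$. Then do the same with the first column, and call the result $R'$.

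These operations multiply $R^\sharp$ on both sides by isometries. They preserve rank, nuclear norm, and the angles between rows and between columns. The matrix $R'$ is nonnegative and has order $N=n+K^2$. All anchors in its $K^2\times K^2$ corner give the same kernel. The other anchors form a fraction at most $2n/N\le2/\sqrt N$.

*The final instance.* Use the rank bound $r+3\le n\le N^\alpha$ and the data matrix $\beta R'$, where $\beta$ is rational and within a factor 2 of $\lambda/(\mu\mu')$. Scaling changes no angle. At any corner anchor, the objective at $\beta X'$ equals $\lambda\beta F'(X')$, where

$$
F'(X')=\sum_{i,j}w_{ij}(X'-R')_{ij}^2+\|X'\|_* .
$$

On the $R^+$ block, $w_{ij}$ is within a factor 8 of $a_ib_j$.

Suppose the graph is 3-colorable, and take $X$ from Lemma A.5(a). Obtain $X'$ from $R'$ by replacing $R^+$ with $X+2\cdot\mathbf 1\mathbf 1^\top$. The border adds at most 2 to the rank, so $\operatorname{rank}X'\le r+3$. Moreover,

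$$
F'(X')\le8F(X)+2n+T+\|x\|+\|y\|=O(s/h^2).
$$

Suppose instead that the graph is far, and let $\operatorname{rank}X'\le r+3$. Take the lower right $n\times n$ block of $X'$ and subtract $2\cdot\mathbf 1\mathbf 1^\top$ to obtain $X$. Then $\operatorname{rank}X\le r+4\le r+t^{-7}s$ and $F(X)\le8F'(X')+2n$. Lemma A.5(b) gives $F'(X')>(t-144)s/8$.

The gap is thus $\Omega(th^2)$. Since $3\pi^2/(32\cdot6480)>1/7100$, it exceeds $\exp(h^{-2}/8000)$ for all sufficiently small $h$. $\square$

## C PROOF OF THEOREM 3.5

*Proof.* We first show how to remove one kernel. Move a constant from $a$ to $b$ so that $\min a=1$. Put $D=\operatorname{diag}(a)^{1/3}$ and $Y=DX$, and define

$$
F_1(Y)=\sum_{i,j}b_j(Y-DR)_{ij}^2+\lambda\kappa_{\rm row}^{-1/3}\|Y\|_* .
$$

The weighted error in (2) equals $\sum_{i,j}a_i^{1/3}b_j(Y-DR)_{ij}^2$. Also $\kappa_{\rm row}^{-1/3}\|Y\|_*\le\|X\|_*\le\|Y\|_*$. Hence

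$$
F_1(DX)\le F(X)\le\kappa_{\rm row}^{1/3}F_1(DX). \tag{10}
$$

The substitution preserves rank, and the same argument applies to the columns.

**(1)** Remove both kernels, at a total cost of a factor $(\kappa_{\rm row}\kappa_{\rm col})^{1/3}$. Up to scale, the remaining objective has the form $\|Y-R_2\|_F^2+\lambda_2\|Y\|_*$. By soft-thresholding [Hastie et al., 2015], its minimum at rank $r$ is

$$
\sum_{i\le r}\phi(\sigma_i(R_2))+\sum_{i>r}\sigma_i(R_2)^2,\qquad \phi(\sigma)=\min_{x\ge0}\{(x-\sigma)^2+\lambda_2x\}.
$$

The function $\phi$ is nondecreasing on $[0,\infty)$.

In $O(MNr)$ operations, a random sketch finds a basis for a rank-$r$ orthogonal projector $P$ such that, with probability at least $2/3$,

$$
\|(I-P)R_2\|_F^2\le2\sum_{i>r}\sigma_i(R_2)^2
$$

[Sarlós, 2006, Boutsidis et al., 2014]. Soft-thresholding $PR_2$ gives the value $\|(I-P)R_2\|_F^2+\sum_{i\le r}\phi(\sigma_i(PR_2))$. Since $\sigma_i(PR_2)\le\sigma_i(R_2)$, this is at most twice the minimum.

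**(2)** After transposing if necessary, assume $\kappa_{\min}=\kappa_{\rm row}$. By (10), it suffices to approximate

$$
F_1(Y)=\|(Y-R_1)\Lambda\|_F^2+\lambda_1\|Y\|_*
$$

within $4/3$, where $R_1=DR$, $\Lambda=\operatorname{diag}(b)^{1/2}$ and $\lambda_1=\lambda\kappa_{\rm row}^{-1/3}$. Let $\mathrm{OPT}_1$ be its minimum at rank $r$.

Let $Y^\circ=\sum_i\sigma_iu_iv_i^\top$ be the compact SVD of the minimizer without the rank bound. By optimality, $Z=2(R_1-Y^\circ)\Lambda^2/\lambda_1$ is a subgradient of the nuclear norm at $Y^\circ$. Thus $\|Z\|\le1$ and $Zv_i=u_i$. Expanding the square gives

$$
F_1(Y)=F_1(Y^\circ)+\|(Y-Y^\circ)\Lambda\|_F^2+\lambda_1\big(\|Y\|_*-\langle Z,Y\rangle\big). \tag{11}
$$

Let $P$ project onto the top $r$ left singular vectors of $Y^\circ\Lambda$. Then $PY^\circ$ minimizes the middle term of (11) over matrices of rank at most $r$. The last term is always nonnegative. So at $Y=PY^\circ$, the first two terms sum to at most $\mathrm{OPT}_1$. The last term there is at most

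$$
\lambda_1\sum_i\sigma_i\big(\|Pu_i\|-\|Pu_i\|^2\big)\le\tfrac14\lambda_1\|Y^\circ\|_*\le\tfrac14\mathrm{OPT}_1 .
$$

This gives ratio $5/4$ in exact arithmetic.

For finite precision, note that $F_1$ is strongly convex. The ellipsoid method therefore finds $Y^\circ$ within distance $\eta$ in time polynomial in the input length and $\log(1/\eta)$. The bound on the last term of (11) holds for every orthogonal projector, so $P$ only needs to be nearly optimal for the middle term. Unless $R=0$, the optimum is at least $2^{-\text{poly(input length)}}$, as one sees from a single nonzero entry. Polynomially many bits thus suffice for ratio $4/3$.

**(3)** Again assume $\kappa_{\min}=\kappa_{\rm row}$. Partition the rows into at most $p$ groups, each of contrast at most $\kappa_{\min}^{1/p}$. Restricting an optimal solution to a group shows that the group's optimum is at most OPT. Apply part (2) to each group and stack the results. The weighted errors add, while rank and nuclear norm are subadditive. The stacked matrix has rank at most $pr$ and value at most $\frac43p\,\kappa_{\min}^{1/(3p)}\,\mathrm{OPT}$. $\square$
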